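# Iteration Complexity of Thresholding and Newton Algorithms for Well-Conditioned Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of G-ISTA, the proximal gradient method for sparse inverse covariance estimation, is usually explained by the condition number $\kappa$ of the optimal point. This paper asks whether $\kappa$ actually bounds the number of iterations, and shows that it does not. Instances of dimension $p$ are constructed in which the penalty is fixed, the optimal point has bounded degree, and both the sample covariance and the optimal point are arbitrarily close to the identity. On them G-ISTA needs $\Omega(\sqrt p)$ iterations for every choice of step sizes, even with hindsight and momentum. On instances of the same kind, the proximal Newton method underlying QUIC needs $\Omega(p)$ iterations for every line search, which matches the known upper bound. Finally, G-ISTA with backtracking, including its Barzilai–Borwein version, is shown to reach accuracy $\varepsilon$ in $O(\kappa^2(p^2+\log(1/\varepsilon)))$ iterations on every instance. The term $p^2$ is attained.

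## 1 Introduction

Given a $p\times p$ sample covariance matrix $S\succeq0$ and a penalty $\rho>0$, the $\ell_1$-penalized likelihood estimator of the inverse covariance matrix [2] is

$$\Theta^*=\arg\min_{\Theta\succ0}F(\Theta),\qquad F(\Theta)=f(\Theta)+\rho\|\Theta\|_1,\qquad f(\Theta)=-\log\det\Theta+\langle S,\Theta\rangle, \tag{1}$$

where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. Guillot, Rajaratnam, Rolfs, Maleki and Wong [1] introduced the proximal gradient method G-ISTA for this problem. They proved linear convergence and related the rate to the condition number $\kappa$ of $\Theta^*$. Their experiments show a clear dependence on $\kappa$ and little dependence on $p$.

Their explicit rate, however, depends on $p$, because it rests on eigenvalue bounds for all the iterates. It is natural to ask whether this is an artifact of the proof:

*If $\Theta^*$ is well-conditioned, can the step sizes always be chosen so that G-ISTA converges in a number of iterations that is at most polylogarithmic in $p$?*

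The answer is no, and exact second-order information does not repair it. The table gives the order of the worst-case iteration count for fixed accuracy and $\kappa\le\kappa_0$, where $\kappa_0>1$ is any constant.

| Method and steps | Lower bound | Upper bound |
|---|---|---|
| G-ISTA, any momentum, steps chosen with hindsight | $\sqrt p$ (Theorem 1) | $p^2$ (Theorem 3) |
| Proximal Newton, steps chosen with hindsight | $p$ (Theorem 2) | $p$ (from [4]) |
| G-ISTA, trial steps $\lambda_{\min}(\Theta_t)^2/50$ | $p^2$ (Theorem 4) | $p^2$ (Theorem 3) |

The cause is a single eigenvalue of the iterates. It is close to $1$ at the start and at the optimum, but thresholding drives it almost to $0$ in between.

Section 2 reviews earlier work. Section 3 defines the iterations and the instances. The results are stated in Section 4 and discussed in Section 5. All proofs are in the supplementary material.

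## 2 Prior Work

Write $a$ and $b$ for the smallest and largest eigenvalues of $\Theta^*$, so that $\kappa=b/a$. Put $\alpha=1/(\|S\|_2+p\rho)$. Then $1\le a/\alpha\le p$ (see Section A.4).

### 2.1 Upper Bounds

With step size $\alpha^2$, Theorems 1 and 2 of [1] give the contraction factor $1-\alpha^2/(b+\|\Theta_0-\Theta^*\|_F)^2$. From the diagonal starting point this yields $O(\kappa^2p\,(a/\alpha)^2\log(p/\varepsilon))$ iterations, which can be of order $\kappa^2p^3\log(p/\varepsilon)$. The analysis does not cover the Barzilai–Borwein steps [7] used in the implementation. Stochastic and preconditioned variants are studied in [13] and [14].

QUIC [3] is a proximal Newton method with local quadratic convergence. The absence of a global complexity bound for it was noted in [1]. Tran-Dinh, Kyrillidis and Cevher [4] later extended the self-concordant analysis of [16] to composite problems. With their damping rule, the proximal Newton method brings the Newton decrement below $\varepsilon$ in

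$$O\big(1+F(\Theta_0)-F(\Theta^*)+\log\log(1/\varepsilon)\big)$$

iterations. From the diagonal starting point, $F(\Theta_0)-F(\Theta^*)\le p\log\kappa$.

### 2.2 Lower Bounds

We know of no earlier lower bound for either method on Problem (1) that grows polynomially with $p$ at bounded $\kappa$. The closest results concern interior point methods for linear programming [9, 10, 11]. In particular, the idea that Newton-type iterates can be made to creep along a curved boundary is familiar from Powell's example for Karmarkar's algorithm [9]. In those works the constraints are designed freely. Here only $S$ and $\rho$ can be chosen, and the segment from the starting point to the optimum lies deep inside the cone.

The instances use the Ramanujan graphs of [8]. Supports and signs are certified by the primal–dual witness technique of [12]. The role of the constant eigenvector resembles condensation in the spherical model [15].

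## 3 Methodology

### 3.1 The Iterations

All methods start from the diagonal matrix recommended in [1], with $[\Theta_0]_{ii}=1/(S_{ii}+\rho)$. Let $\lambda_t=\lambda_{\min}(\Theta_t)$, and let $\eta$ denote entrywise soft-thresholding. The first-order iteration is

$$X_t=\Theta_t+\mu_t(\Theta_t-\Theta_{t-1}),\qquad \Theta_{t+1}=\eta_{\zeta_t\rho}\big(X_t-\zeta_t(S-X_t^{-1})\big), \tag{2}$$

with $\Theta_{-1}=\Theta_0$, $\zeta_t>0$ and $\mu_t\ge0$. It includes FISTA [5], and G-ISTA is the case $\mu_t=0$. A run is *feasible* if every $X_t$ is positive definite. Every $\Theta_t$ is then positive definite too, being a convex combination of $X_t$ and $\Theta_{t-1}$.

Let $D(X,\Theta)=f(X)-f(\Theta)-\langle\nabla f(\Theta),X-\Theta\rangle$. The line search of G-ISTA multiplies a trial step $\zeta_{t,0}$ repeatedly by a constant $\chi\in(0,1)$ until

$$\Theta_{t+1}\succ0\quad\text{and}\quad D(\Theta_{t+1},\Theta_t)\le\frac{\|\Theta_{t+1}-\Theta_t\|_F^2}{2\zeta_t}. \tag{3}$$

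The proximal Newton iteration is $\Theta_{t+1}=\Theta_t+\gamma_tU_t$, where $\gamma_t\in(0,1]$ and

$$U_t=\arg\min_{U=U^T}\ \langle S-\Theta_t^{-1},U\rangle+\tfrac12\operatorname{Tr}(\Theta_t^{-1}U\Theta_t^{-1}U)+\rho\|\Theta_t+U\|_1. \tag{4}$$

A run of it is *feasible* if every $\Theta_t$ is positive definite.

### 3.2 The Instances

The following result of [8] is used. Let $\ell$ and $\ell'$ be primes congruent to $1$ modulo $4$, with $\ell'$ large and $\ell$ a quadratic residue modulo $\ell'$. Then $PSL_2(\mathbb F_{\ell'})$ has a Cayley graph of degree $d=\ell+1$ and girth at least $2\log_\ell\ell'$ whose adjacency matrix has norm at most $2\sqrt{\ell}$ on $\mathbf 1^\perp$.

Let $m$ be the number of vertices. Take $\ell'\equiv1\pmod{4\ell}$. By the prime number theorem for progressions, consecutive available values of $m$ have ratio tending to $1$ for fixed $d$. Put

$$q=d^{-1/4},\qquad M=\frac{m}{d(d-1)},\qquad \rho=q^5 .$$

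For $j=0,1,2$, let $A_j$ be the matrix that averages over the vertices at distance $j$. Thus $A_0=I$, and the nonzero entries of $A_1$ and $A_2$ are $1/d$ and $1/(d(d-1))$. All-ones matrices are denoted by $J$. Let $B$ be one of the $r\times r$ matrices

$$B=(\beta),\quad 4\le\beta\le8\quad(r=1),\qquad\qquad B=\begin{pmatrix}4&1\\1&0\end{pmatrix}\quad(r=2).$$

Define

$$\Theta^*=I+B\otimes(A_1-A_2)+\tfrac12q^3(J_r-I_r)\otimes A_0,\qquad W^*=(\Theta^*)^{-1},\qquad S=W^*-\rho Z. \tag{5}$$

Here $Z=\operatorname{sgn}\Theta^*$ on the support of $\Theta^*$. On the rest of each $m\times m$ block, $Z$ equals the constant that makes the row sums of that block zero. Lemma 2 confirms that $\Theta^*$ solves (1).

The idea is easiest to see for $r=1$. For large $d$, $A_1^2$ is close to $A_2$. Hence $W^*$ is approximately $I-\beta A_1+(\beta+\beta^2)A_2$ plus a great many tiny entries, which thresholding discards. The first search direction is therefore approximately $\beta A_1-(\beta+\beta^2)A_2$, whose eigenvalue on $\mathbf 1$ is $-\beta^2$.

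If $y$ is the eigenvalue of the iterate on $\mathbf 1$, the barrier opposes this motion with a force of only $1/(my)$ per entry. It has little effect until $y$ is of order $1/m$. Blocks with different $\beta$ reach the boundary at different times, and no step may overshoot any of those times. For $r=2$ the boundary is also curved, and this traps Newton's method.

## 4 Convergence Analysis

Fix $\delta\in(0,1/2]$. In Theorems 1, 2 and 4, the positive constants $\rho,k,c,p_0$ depend only on $\delta$, and $p\ge p_0$ is arbitrary. Call $S$ *benign* if

$$\|S-I\|_2\le\delta,\qquad\|\Theta^*-I\|_2\le\delta,$$

and $\Theta^*$ has at most $k$ nonzero entries in each row. Call an iterate *far* if

$$F(\Theta_t)-F(\Theta^*)\ge cp\quad\text{and}\quad\|\Theta_t-\Theta^*\|_F^2\ge cp .$$

On a benign instance both quantities are $O(p)$ at $t=0$. A far iterate has thus reduced the error by at most a constant factor.

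**Theorem 1.**

1. *There is a benign $S$ such that, in every feasible run of (2), $\Theta_t$ is far for all $t\le c\sqrt p$.*
2. *For any sequences $(\zeta_t)$ and $(\mu_t)$ fixed in advance, there is a benign $S$ on which either the run becomes infeasible by time $cp$, or $\Theta_t$ is far for all $t\le cp$.*

*Proof.* See Section A.2. ∎

In part 1 the instance is chosen before the parameters. The bound therefore covers exact line search, Barzilai–Borwein steps, restarts and learned step sizes.

**Theorem 2.** *There is a benign $S$ such that, in every feasible run of the proximal Newton method, $\Theta_t$ is far for all $t\le cp$.*

*Proof.* See Section A.3. ∎

**Remark 1.** The $O(p)$ bound obtained from [4] is thus of the right order, and no line search improves it. The proof also applies to the starting point $I$. QUIC restricts (4) to the entries where $\Theta_t\neq0$ or $|\nabla f(\Theta_t)|>\rho$. On this instance those entries contain the support of $U_t$. At $t=0$ this holds because (4) is separable, and afterwards because $\Theta_t$ has the full support of $\Theta^*$. Theorem 2 therefore applies to QUIC with exact inner solves.

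The next result shows that the dimension enters the complexity of G-ISTA only through an additive term.

**Theorem 3.** *Let $S\succeq0$ and $\rho>0$ be arbitrary. Run G-ISTA with the line search (3) and trial steps $\zeta_{t,0}\ge\theta\min(\lambda_{t-1},\lambda_t)^2$, where $\theta\in(0,1]$. For $\varepsilon\in(0,1]$, the bound $\|\Theta_t-\Theta^*\|_F\le\varepsilon b$ holds whenever*

$$t\ge\frac{C\kappa^2}{\chi\theta}\Big(p\,\frac a\alpha+\log\frac1\varepsilon\Big),$$

*where $C$ is an absolute constant. In particular, $O(\kappa^2(p^2+\log(1/\varepsilon)))$ iterations suffice for fixed $\chi$ and $\theta$.*

*Proof.* See Section A.4. ∎

With $\Delta=\Theta_t-\Theta_{t-1}$, the Barzilai–Borwein step is $\|\Delta\|_F^2/\operatorname{Tr}(\Delta\Theta_{t-1}^{-1}\Delta\Theta_t^{-1})\ge\lambda_{t-1}\lambda_t$. It satisfies the hypothesis with $\theta=1$.

**Theorem 4.** *There is a benign $S$ with the following property. Consider a feasible run of G-ISTA in which every step satisfies $\zeta_t\le\min(\lambda_t,\lambda_{t+1})^2$ or $\zeta_t\le\lambda_t^2/50$. Then $\Theta_t$ is far for all $t\le cp^2$.*

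*Proof.* See Section A.5. ∎

The first condition includes the steps allowed by the hypotheses of Theorems 1–3 of [1]. Trial steps $\lambda_t^2/50$ satisfy the hypotheses of both Theorem 3 and Theorem 4, so the term $p^2$ in Theorem 3 cannot be reduced.

**Remark 2.** Section 3.2.1 of [1] treats $\lambda_t^2$ as a step that is always accepted, and uses it as a fallback. On the instance (5) with $\beta=4$, this step takes $\Theta_0$ to a matrix with eigenvalue $-15+O(q)$. Theorem 3 accordingly assumes that backtracking continues until (3) holds.

## 5 Conclusion

The condition number of the optimal point bounds the cost of each additional digit of accuracy in G-ISTA. It does not bound the cost of the first digit, for G-ISTA or for QUIC. For the proximal Newton method with the best steps, that cost is of order exactly $p$ in the worst case. For G-ISTA with the best steps it lies between $\sqrt p$ and $p^2$, and the exact exponent is not determined here.

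The lower bounds are asymptotic and require very large $p$, so they do not conflict with the timings in [1, 3]. They concern the iterations (2) and (4), and say nothing about dual methods, block methods, or methods that correct the spectrum of their iterates.

## A Supplementary Material

Constants in $O(\cdot)$ are absolute. In the lower bounds, $d$ is first chosen large in terms of $\delta$, and $m$ is then taken large in terms of $d$.

### A.1 Expansion of the Inverse

A matrix on $\mathbb R^r\otimes\mathbb R^m$ is *invariant* if it commutes with the translations of the Cayley graph. Such a matrix $X$ preserves $\mathbb R^r\otimes\mathbf 1$ and its orthogonal complement. On the first space it acts as the $r\times r$ matrix $\widehat X$ of block row sums. Its norm on the second space is written $\|X\|_\perp$. Since $A_2=(dA_1^2-I)/(d-1)$,

$$\|A_1\|_\perp\le2q^2,\qquad\|A_2\|_\perp\le4q^4 .$$

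Let $\mathcal M$ be the space of invariant symmetric matrices that vanish outside the support of $\Theta^*$. Let $P$ set all entries outside that support to zero. On $r\times r$ matrices, let $\Pi$ set the $(2,2)$ entry to zero if $r=2$, and let it be the identity if $r=1$.

Define $\|E\|_\star$ as the least $z$ such that every entry of $E$ is bounded in absolute value by

$$zq^3,\qquad \frac{zq^2}{d},\qquad\frac{zq}{d(d-1)},$$

according as its two vertices are at distance $0$, $1$, or at least $2$. Write $O_\star(z)$ for a matrix whose $\star$-norm is $O(z)$. Each block of $E\in\mathcal M$ is dominated entrywise by

$$\|E\|_\star\,(q^3A_0+q^2A_1+qA_2). \tag{6}$$

In particular, $\|\widehat E\|_2\le\|E\|_2=O(q)\|E\|_\star$ for $E\in\mathcal M$.

**Lemma 1.** *Let $\Delta=x_1\otimes A_1+x_2\otimes A_2+E$ and $U=x_1'\otimes A_1+x_2'\otimes A_2+E'$ be symmetric, with $E,E'\in\mathcal M$, $\|x_1\|_2,\|x_2\|_2\le20$ and $\|E\|_\star\le1$. Put $X=I+\Delta$ and $z=\|x_1'\|_2+\|x_2'\|_2+\|E'\|_\star$, and assume $Y=\widehat X\succ0$. Then $\|\Delta\|_\perp=O(q)$ and*

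$$X^{-1}=I-\Delta+x_1^2\otimes A_2+Y^{-1}\otimes\frac Jm+O_\star(q),$$

$$X^{-1}UX^{-1}=U-(x_1x_1'+x_1'x_1)\otimes A_2+Y^{-1}\widehat UY^{-1}\otimes\frac Jm+O_\star(qz).$$

*Proof.* The bound on $\|\Delta\|_\perp$ follows from (6) and the bounds on $A_1,A_2$. By homogeneity, assume $z=1$.

The terms containing $J$ are the exact contributions of $\mathbb R^r\otimes\mathbf 1$. On the orthogonal complement, expand in Neumann series and keep the terms with at most nine factors $\Delta$. The remainder has operator norm $O(q^{10})=O(q^2/d^2)$, so it is $O_\star(q)$. Letting the retained terms act on the whole space changes each entry by $O(1/m)$, which is also $O_\star(q)$.

It remains to examine the retained products of at least two factors. Expand them, using (6) for $E$ and $E'$. Each block is dominated by $O(1)$ terms of the form $O(q^e)A_{j_1}\cdots A_{j_n}$, with $L=\sum j_i\le20$. Since $A_2\le2A_1^2$ entrywise, such a term is dominated by $O(q^e)A_1^L$.

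For large $m$ the girth exceeds $40$, so walks may be counted in the $d$-regular tree. A walk of length $L$ to a given vertex at distance $j$ takes $(L-j)/2$ steps away from its target. There are at most $2^Ld^{(L-j)/2}$ such walks. The entries of the term at distance $j$ are therefore

$$O\big(q^{\,e+2(L-j)}d^{-j}\big),$$

and they vanish unless $L-j$ is even and nonnegative.

For $j\ge3$ this is $O(d^{-3})$, which is within $O_\star(q)$. For $j\le2$ it is within $O_\star(q)$ provided that $(e+L)+(L-j)\ge4$. A factor $A_1$ contributes $1$ to $e+L$, a factor $A_2$ contributes $2$, and a factor from (6) contributes $3$. If $e+L=3$, then $L=3$ and $j=1$, and the inequality holds. The only exception is thus the product of two factors $A_1$. For it, $A_1^2=A_2+(I-A_2)/d=A_2+O_\star(q)$, which gives the displayed terms. ∎

**Lemma 2.** *In (5), $\Theta^*$ solves (1), and $\|\Theta^*-I\|_2+\|S-I\|_2=O(q)$. Moreover,*

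$$W^*=2I-\Theta^*+B^2\otimes A_2+O_\star(q),\qquad\Theta_0=I+O_\star(q).$$

*Proof.* Since $\widehat{A_1}=\widehat{A_2}=1$, we have $\|\Theta^*-I\|_2=O(q^2)$. Each block of $\operatorname{sgn}\Theta^*$ is $I$ or $I+dA_1-d(d-1)A_2$, and the remaining entries of $Z$ are $O(d^2/m)$. Hence $Z\in\partial\|\Theta^*\|_1$, and $W^*=S+\rho Z$ is the optimality condition for (1).

Also $\widehat Z=0$ and $\|Z\|_\perp=O(d)$, so $\|\rho Z\|_2=O(q)$. Lemma 1 gives the formula for $W^*$. Finally, $[\Theta_0]_{ii}=1/W^*_{ii}=1+O(q^4)$. ∎

Three further observations are used below.

**(i)** For any symmetric $r\times r$ matrix $\Lambda$,

$$P\Big(M\Lambda\otimes\frac Jm\Big)=\Pi\Lambda\otimes A_2+O_\star(q\|\Lambda\|_2).$$

If $\Lambda$ and $x$ are $O(1)$, then the entries of $x\otimes A_2+M\Lambda\otimes J/m+O_\star(1)$ outside the support of $\Theta^*$ are $O(q^6)$, and so at most $\rho/2$. This uses the fact that all pairs at distance $0$ lie in the support.

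**(ii)** Both iterations act blockwise on a direct sum of instances, with common step parameters. Coordinates with $S_{ii}=1-\rho$ and no off-diagonal entries remain at their optimal value $1$. They can be added to reach any sufficiently large dimension $p$ at the cost of a constant factor.

The objective gap and the squared distance to $\Theta^*$ are sums of nonnegative terms over the blocks. On a block whose iterate has norm $O(1)$, strong convexity bounds the gap below by a constant times the squared distance. It therefore suffices to bound the distance on such blocks.

**(iii)** If $y_0\ge\dots\ge y_{t+1}>0$, then

$$\sum_{s=0}^t\frac{y_s-y_{s+1}}{y_s^2}\le\sum_{s=0}^{t-1}\Big(\frac1{y_{s+1}}-\frac1{y_s}\Big)+\frac1{y_t}\le\frac2{y_t}. \tag{7}$$

### A.2 Proof of Theorem 1

In this section $r=1$.

**Lemma 3.** *Let $X=I+x_1A_1-x_2A_2+E$, with $|x_1|,|x_2|\le20$, $E\in\mathcal M$ and $\|E\|_\star\le1$. Assume $\omega:=1/(M\widehat X)\in(0,17]$. Then $G=P(X^{-1}-W^*)$ satisfies*

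$$G=(\beta-x_1)A_1-(\beta+\beta^2-x_1^2-x_2-\omega)A_2-E+O_\star(q). \tag{8}$$

*Let $X^+=\eta_{\zeta\rho}(X-\zeta(S-X^{-1}))$. If $X^+$ has positive diagonal and $X+\zeta G$ has the off-diagonal signs of $\Theta^*$, then $X^+=X+\zeta G$.*

*Proof.* Equation (8) follows from Lemmas 1 and 2 and observation (i). The argument of $\eta_{\zeta\rho}$ is $X+\zeta(X^{-1}-W^*)+\zeta\rho Z$. Outside the support of $\Theta^*$, its entries are at most $\zeta\rho$ in absolute value, by (i). On the support it equals $X+\zeta G+\zeta\rho\operatorname{sgn}\Theta^*$. Under the sign assumptions, thresholding removes exactly the last term. ∎

Consider a feasible run. Put $G_t=P(X_t^{-1}-W^*)$ and $y_t=\widehat{X_t}$. As long as $\Theta_{s+1}=X_s+\zeta_sG_s$ for $s\le t$, the recursion (2) gives

$$X_{t+1}-X_t=\sum_{s\le t}h_{ts}G_s ,$$

where the $h_{ts}\ge0$ depend only on the step and momentum parameters. Define $h_t=\sum_sh_{ts}$ and $\tau_t=\sum_{s<t}h_s$. In the same way, $\Theta_{t+1}-\Theta_0$ is a nonnegative combination of $G_0,\dots,G_t$ with total weight in $(0,\tau_{t+1}]$.

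Call the instance $\beta$ *intact at time $t$* if $y_s\ge1/M$ for all $s\le t$.

**Lemma 4.** *If $\beta$ is intact at time $t$, then for all $s\le t$ we have $\Theta_{s+1}=X_s+\zeta_sG_s$, and $G_s=g_1A_1-g_2A_2+E_s$ with*

$$\beta-\tfrac12\le g_1\le\beta,\qquad\beta+\beta^2-3\le g_2\le\beta+\beta^2,\qquad\|E_s\|_\star\le2 .$$

*Consequently,*

$$(\beta^2-4)h_s\le y_s-y_{s+1}\le(\beta^2+1)h_s. \tag{9}$$

*Proof.* The form of $G_s$ gives $\beta^2-4\le-\widehat{G_s}\le\beta^2+1$, which implies (9).

Suppose the claims hold for $s<t$. Since $y_t>0$, (9) gives $\tau_t\le(1+O(q))/(\beta^2-4)$. Thus $X_t$ has the form in Lemma 3, with

$$0\le x_1\le0.34,\qquad0\le x_2\le1.7,\qquad\|E\|_\star\le O(q)+2\tau_t\le1,\qquad\omega\le1 .$$

Equation (8) now gives the stated form of $G_t$. Each of $G_0,\dots,G_t$ has the off-diagonal signs of $\Theta^*$, and $\Theta_0$ is diagonal. Hence $X_t+\zeta_tG_t$ has those signs too, and Lemma 3 identifies it with $\Theta_{t+1}$. ∎

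**Lemma 5.** *Run the instances $\beta$ and $\beta'$ feasibly with the same parameters. If both are intact at time $t$, then $|y_{t+1}-y'_{t+1}|\le K|\beta-\beta'|$, where $K$ depends only on $d$.*

*Proof.* For $s\le t$, the matrix $X_s^{-1}-X_s'^{-1}$ is the sum of $(1/y_s-1/y_s')J/m$ and a matrix of norm $O(\|X_s-X_s'\|_2)$. Both $W^*$ and $\Theta_0$ are $O(1)$-Lipschitz in $\beta$ in operator norm. Since $P$ retains $d^2+1$ entries in each row, there is $K_1=K_1(d)$ such that

$$\|G_s-G_s'\|_2\le K_1\Big(1+\frac1{My_sy_s'}\Big)e_s,\qquad e_s:=|\beta-\beta'|+\max_{i\le s}\|X_i-X_i'\|_2 .$$

The right side is nondecreasing in $s$, by (9). Therefore

$$e_{s+1}\le e_s\exp\Big(K_1h_s\Big(1+\frac1{My_sy'_s}\Big)\Big).$$

By (9), $\sum_{s\le t}h_s\le1$. By (9) and (7), $\sum_{s\le t}h_s/y_s^2\le1/(6y_t)\le M/6$, and likewise for $y'$. The Cauchy–Schwarz inequality then gives $e_{t+1}\le\exp(2K_1)\,e_0$. Finally, $e_0=O(|\beta-\beta'|)$. ∎

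*Proof of Theorem 1.* Consider the grid $\beta_j=4+4j/\lceil M\rceil$, for $0\le j\le\lceil M\rceil$. Suppose that one choice of parameters is feasible on all these instances up to time $t+1$, and that $\tau_t\le1/25$. By (9) and induction, the instance $\beta=4$ is intact at time $t$, since $y_t\ge y_0-17/25$. There are two cases.

If $\beta=8$ is intact at time $t$, then (9) and $y_{t+1}>0$ give $\tau_{t+1}\le1/50$.

Otherwise there are neighboring grid points $\beta,\beta'$ such that $\beta$ is intact at time $t$ and $\beta'$ is not. Let $s\le t$ be the first time at which $y_s'<1/M$. Both instances are intact at time $s-1$, so Lemma 5 gives

$$y_t\le y_s\le\frac{1+4K}M .$$

Since $0<y_{t+1}\le y_t-12h_t$, it follows that $h_t\le(1+4K)/(12M)$.

By induction, $\tau_t\le1/50+t(1+4K)/(12M)\le1/25$ for all $t\le c_1M$, where $c_1>0$ depends only on $d$. For such $t$, on the instance $\beta=4$, the entries of $\Theta_t$ on the edges of the graph are at most $1/d$. Those of $\Theta^*$ equal $4/d$. Hence

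$$\|\Theta_t-\Theta^*\|_F^2\ge9m/d. \tag{10}$$

Taking $p$ of order $m$ proves part 2.

For part 1, take the direct sum of all the grid instances and of $\lceil M\rceil$ further copies of $\beta=4$. Its dimension is of order $M^2$, with constants depending on $d$. A feasible run on the sum is feasible on every block, and (10) holds on at least half of the blocks. ∎

### A.3 Proof of Theorem 2

In this section $r=2$, so that $\Pi B^2=\begin{pmatrix}17&4\\4&0\end{pmatrix}$. The first step reduces the Newton iteration to a $2\times2$ system.

**Lemma 6.** *Let $u\in[0,1]$ and*

$$X=I+(1-u)B\otimes A_1+x_2\otimes A_2+E,\qquad x_2=\Pi x_2,\quad E\in\mathcal M,\quad\|E\|_\star\le1, \tag{11}$$

*be symmetric. Assume that $Y=\widehat X$ satisfies $0\prec Y\preceq2I$, and put $W=X^{-1}$. Let $U\in\mathcal M$ solve $P(W-WUW-W^*)=0$. Put $V=\widehat U$ and define $\Lambda$ by*

$$V=Y-MY\Lambda Y. \tag{12}$$

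*Then $\Lambda$ and $V$ are $O(1)$, and*

$$Y+V=I+\Pi(\Lambda-u^2B^2)+O(q). \tag{13}$$

*For $\gamma\in(0,1]$, the matrix $X+\gamma U$ has the form (11) with $u$ replaced by $(1-\gamma)u$. Finally, $U$ is the Newton direction (4) at $X$ provided that*

$$(Y+V)_{11}\le4\quad\text{and}\quad(Y+V)_{12}\le\tfrac12. \tag{14}$$

*Proof.* Since $Y=I+(1-u)B+x_2+O(q)$, we have $\|x_2\|_2\le20$ and $Y_{22}=1+O(q)$. By Lemma 1, $X\succ0$. The map $U\mapsto P(WUW)$ is therefore positive definite on $\mathcal M$, and $U$ is well defined. Define $R\in\mathcal M$ by

$$X+U=\Theta^*+\Pi(\Lambda-u^2B^2)\otimes A_2+R. \tag{15}$$

Then $U$ has the form required in Lemma 1, with $x_1'=uB$ and $z=O(1+\|\Lambda\|_2+\|R\|_\star)$. Since $(1-u)^2+2u(1-u)-1=-u^2$, Lemmas 1 and 2 give

$$W-WUW-W^*=\Theta^*-X-U-u^2B^2\otimes A_2+M\Lambda\otimes\frac Jm+O_\star(qz). \tag{16}$$

Apply $P$, use (i), and absorb the term $O(q)\|R\|_\star$. This yields $\|R\|_\star=O(q)(1+\|\Lambda\|_2)$. Taking row sums in (15) then gives $V=\Pi\Lambda+O(1+q\|\Lambda\|_2)$.

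Next $\Lambda$ is bounded. The two eigenvalues of $Y^{-1}V$ are real, so (12) gives

$$\langle\Lambda,V\rangle=\frac1M\operatorname{Tr}\big(Y^{-1}V-(Y^{-1}V)^2\big)\le\frac1{2M}.$$

Hence $\|\Pi\Lambda\|_F^2=O(1+\|\Lambda\|_2+q\|\Lambda\|_2^2)$. The $(2,2)$ entry of (12) reads

$$Y_{12}^2\Lambda_{11}+2Y_{12}Y_{22}\Lambda_{12}+Y_{22}^2\Lambda_{22}=\frac{Y_{22}-V_{22}}M ,$$

which gives $\|\Lambda\|_2=O(1+\|\Pi\Lambda\|_F)$. For small $q$, these two estimates imply $\Lambda=O(1)$. Thus $V=O(1)$ and $R=O_\star(q)$, and (13) follows from (15).

By (15), $X+U$ has the form (11) with $u=0$ and an error of $\star$-norm at most $\frac12+O(q)$. The claim about $X+\gamma U$ follows by convexity.

For the last claim, (15) shows that $X+U$ has the signs of $\Theta^*$ at distances $0$ and $1$. Its coefficient of $A_2$ is $\Pi(Y+V-I-B)+O(q)$. Under (14), the $(1,1)$ and $(1,2)$ entries of this coefficient are at most $-\frac12+O(q)$, so the signs also agree at distance $2$.

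The matrix (16) vanishes on the support of $\Theta^*$. By (i), its other entries are at most $\rho/2$ in absolute value. Therefore

$$W-WUW-S=\rho Z+(W-WUW-W^*)\in\rho\,\partial\|X+U\|_1,$$

which is the optimality condition for (4). ∎

**Coordinates near the boundary.** A superscript $+$ denotes the value after a step of length $\gamma$, so that $Y^+=Y+\gamma V$. Put

$$\xi=-\frac{Y_{12}}{Y_{22}},\qquad\mathbf n=\binom1\xi,\qquad y=\mathbf n^TY\mathbf n=\frac{\det Y}{Y_{22}},\qquad w=My .$$

Here $y$ measures the distance to the boundary of the cone and $\xi$ the position along it. The normal and tangential velocities $N,T$ and forces $\nu,\phi$ are

$$N=\mathbf n^TV\mathbf n,\qquad T=-\mathbf n^TV\mathbf e_2,\qquad\nu=\Lambda_{11},\qquad\phi=\Lambda_{12}-\xi\Lambda_{11}.$$

All four are $O(1)$. Since $Y\mathbf n=y\mathbf e_1$ and $Y\mathbf e_2=Y_{22}(-\xi,1)^T$, equation (12) gives

$$N=y(1-w\nu),\qquad T=Y_{22}\,w\,\phi. \tag{17}$$

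With $s=\xi^+-\xi$, the identity $(\mathbf n+s\mathbf e_2)^TY^+\mathbf e_2=0$ gives

$$s=\frac{\gamma T}{Y_{22}^+},\qquad y^+=y+\gamma N-Y_{22}^+s^2. \tag{18}$$

Equations (17) and (18) are exact. The last term in (18) comes from the curvature of the boundary.

Let $\bar\sigma=0.0558\ldots$ be the positive root of $1-17\sigma=16\sigma^2$, and let $\bar\xi=4\bar\sigma=0.2235\ldots$. Then $4-17\bar\xi=4\bar\xi^2=0.1998\ldots$. Say that an iterate is *at the wall* if $y\le q$ and $|\xi-\bar\xi|\le\sqrt q$.

By (13), $V_{22}=O(q)$, so $V_{12}=-T+O(q)$ and $V_{11}=N+2\xi T+O(q)$. At the wall, $Y_{11}=\bar\xi^2+O(\sqrt q)$ and $Y_{12}=-\bar\xi+O(\sqrt q)$. Substituting into (13), with $g=u^2-\bar\sigma$, gives

$$\nu=17g+N+2\bar\xi T+O(\sqrt q), \tag{19}$$

$$\phi+(1+2\bar\xi^2)T=4\bar\xi^2g-\bar\xi N+O(\sqrt q). \tag{20}$$

By (17), $\phi$ and $T$ have the same sign. Thus $T$ lies between $0$ and the right side of (20). If $N\le q$, this gives $-0.02\le T\le0.2+\bar\xi|N|$, and hence $V_{11}\le0.1$ and $V_{12}\le0.03$. So **at the wall, $N\le q$ implies (14)**. The condition $Y\preceq2I$ also holds there.

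*Proof of Theorem 2.* Consider the first $q^6M$ steps of a feasible run. The starting point has the form (11) with $u=1$ and $Y=I+O(q)$. The run is followed by induction through five consecutive stages, some of which may be empty or unfinished. In each stage (14) is verified, so that Lemma 6 describes the next iterate. All sums are over an arbitrary initial segment of the current stage.

*Stage 1: until $y\le q$.* While $y>q$, we have $\|Y^{-1}\|_2=O(1/q)$. By (12), $\Lambda=O(1/(Mq^2))=O(q)$. Then (13) gives $Y+V=I-u^2\Pi B^2+O(q)$, which implies (14). Taking convex combinations, every iterate up to and including the first with $y\le q$ satisfies

$$Y=I-\sigma\,\Pi B^2+O(q),$$

where $\sigma=0$ initially and $\sigma^+=(1-\gamma)\sigma+\gamma u^2$. Positive definiteness forces $\sigma\le\bar\sigma+O(q)<0.06$, and so $Y\preceq2I$.

If $u\ge0.9$, then $\sigma^+-\sigma\ge\frac34\gamma\ge\frac34(u-u^+)$. By induction, $1-u\le\frac43\sigma\le0.08$ throughout. At the end of the stage, $y=1-17\sigma-16\sigma^2+O(q)$ lies in $(0,q]$. Hence $\sigma=\bar\sigma+O(q)$ and $\xi=\bar\xi+O(q)$, and the iterate is at the wall.

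*Estimates for Stages 2 and 3.* Suppose the iterate is at the wall and $u\ge\frac12$, so that $g\ge0.19$. If $T<0$, then (20) gives $(1+2\bar\xi^2)T\ge-\bar\xi N$, whence $N+2\bar\xi T\ge0$. For either sign of $T$, (19) therefore gives $\nu\ge3+\min(N,0)$. Thus $N\le-2$ or $\nu\ge1$, and (17) yields

$$N\le\max\{-2,\ y(1-w)\}\le\frac1{4M}. \tag{21}$$

In particular (14) holds. The right side of (20) is now at least $0.03$, so by (17),

$$T\ge\frac{\min(1,w)}{100}. \tag{22}$$

It is shown next that the steps of Stages 2 and 3 have total length at most $6q$, and that $y\le q$ throughout. Since $|s|=O(\gamma)$ and $u-u^+\le\gamma$, the iterates keep $\xi=\bar\xi+O(q)$ and $u\ge\frac12$. This closes the induction for these two stages.

*Stage 2: until $w\le1/q$.* By (18) and (21), $y-y^+\ge\gamma\min(2,My^2/2)$. Hence $y$ decreases, and (7) gives

$$\sum\gamma\le\sum(y-y^+)\Big(\frac12+\frac2{My^2}\Big)\le\frac q2+4q\le5q .$$

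*Stage 3: until $w\le q$.* By (18), (21) and (22),

$$w^+\le w+\frac\gamma4-\frac M2s^2,\qquad s\ge\frac{q\gamma}{200}.$$

Let $\Gamma=\sum\gamma$. There are at most $q^6M$ steps and $w$ stays positive, so the Cauchy–Schwarz inequality gives

$$\Big(\frac{q\Gamma}{200}\Big)^2\le q^6M\sum s^2\le2q^6\Big(\frac1q+\frac\Gamma4\Big).$$

Thus $\Gamma=O(q^{3/2})\le q$. Also $w\le1/q+1$, so $y\le q$.

*Estimates for Stages 4 and 5.* Suppose the iterate is at the wall and $w\le1$. By (17), $N=O(1/M)$, so (14) holds. By (17) and (18), there is an absolute constant $K_0$ such that

$$w^+\le w+K_0\gamma w-\frac M2s^2,\qquad|s|\le K_0\gamma w. \tag{23}$$

It is shown next that $\sum\gamma w=O(q)$ in both stages. Then (23) keeps $w=O(q)$ and $\xi=\bar\xi+O(q)$, which closes the induction.

*Stage 4: until $u\le0.1$.* Since $u^+\le e^{-\gamma}u$ and $\gamma\le1$, we have $\sum\gamma\le1+\log10$. The stage starts with $w\le q$, and $w^+\le e^{K_0\gamma}w$. Hence $\sum\gamma w=O(q)$.

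*Stage 5: all remaining steps.* Now $g\le-0.045$, so the right side of (20) is at most $-0.008$. By (17) and $w\le1$, it follows that $|\phi|\ge0.003$, and so $|s|\ge\gamma w/400$. With $\Sigma=\sum\gamma w$, (23) gives

$$\Big(\frac\Sigma{400}\Big)^2\le q^6M\sum s^2\le2q^6(1+K_0\Sigma).$$

Thus $\Sigma=O(q^3)$, and the induction is complete.

Every iterate with $t\le q^6M$ therefore has $u\ge0.9$ or is at the wall. In the first case, (10) holds, by the edge entries of the $(1,1)$ block. In the second case, $Y_{11}\le0.06$, whereas $\widehat{\Theta^*}_{11}=1$. Each row of the $(1,1)$ block of $\Theta_t-\Theta^*$ then has at most $d^2+1$ nonzero entries, and their sum is below $-0.9$. Hence $\|\Theta_t-\Theta^*\|_F^2\ge m/(2d^2)$. Taking $p$ of order $m$ proves the theorem. ∎

### A.4 Proof of Theorem 3

Here $S$ and $\rho$ are arbitrary. The optimality condition is $W^*=S+\rho Z$, with $|Z_{ij}|\le1$ and $Z_{ii}=1$. It gives

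$$\frac1a\le\frac1\alpha\le\operatorname{Tr}W^*\le\frac pa .$$

It also gives $[\Theta_0]_{ii}=1/W^*_{ii}\in[a,b]$. Both $\Theta_0$ and $\Theta^*$ satisfy $F(\Theta)=p-\log\det\Theta$. With $R_t=\|\Theta_t-\Theta^*\|_F$, it follows that

$$R_0^2\le pb^2,\qquad F(\Theta_0)-F(\Theta^*)\le p\log\kappa. \tag{24}$$

The matrix $\Theta_{t+1}$ minimizes the $1/\zeta_t$-strongly convex function

$$X\mapsto F(X)-D(X,\Theta_t)+\frac{\|X-\Theta_t\|_F^2}{2\zeta_t}.$$

By (3), the minimum is at least $F(\Theta_{t+1})$. This gives the standard inequality [5, 6]

$$F(\Theta_{t+1})-F(X)+D(X,\Theta_t)\le\frac{\|\Theta_t-X\|_F^2-\|\Theta_{t+1}-X\|_F^2}{2\zeta_t}.$$

Put $\Delta_t=\Theta_{t+1}-\Theta_t$. The choices $X=\Theta_t$ and $X=\Theta^*$ yield

$$F(\Theta_t)-F(\Theta_{t+1})\ge\frac{\|\Delta_t\|_F^2}{2\zeta_t},\qquad R_t^2-R_{t+1}^2\ge2\zeta_tD(\Theta^*,\Theta_t). \tag{25}$$

Also $D(X,\Theta)=\sum_i\psi(z_i)$, where $\psi(z)=z-1-\log z$ and the $z_i$ are the eigenvalues of $\Theta^{-1}X$. The largest $z_i$ is at least $\lambda_{\min}(X)/\lambda_{\min}(\Theta)$.

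Let $\theta'=\chi\theta/4$. Assign each iteration to the first of the following cases that applies.

*Case 1: $\lambda_t>2\lambda_{t-1}$.* Then $D(\Theta_t,\Theta_{t-1})\ge\psi(2)>0.3$. By (3) and (25), the preceding iteration decreased $F$ by at least $0.3$.

*Case 2: $\zeta_t<\theta'\lambda_t^2$.* The trial step was at least $\theta\lambda_t^2/4$, so the step $\zeta_t/\chi<\lambda_t^2/4$ was tried and rejected. Its displacement had Frobenius norm greater than $\lambda_t/2$. Otherwise the Hessian of $f$ would have norm at most $4/\lambda_t^2$ along that segment, and (3) would hold.

The ratio of the norm of the displacement to the step size is nonincreasing in the step size [6, Theorem 10.9]. Hence $\|\Delta_t\|_F\ge\chi\lambda_t/2$, and $F$ decreases by at least $\chi^2/(8\theta')\ge\theta'/8$.

*Case 3: $\lambda_t<\alpha/2$.* We have $\Delta_t/\zeta_t=\Theta_t^{-1}-S-\rho Z'$ for some $Z'$ with entries in $[-1,1]$. Thus $\|\Delta_t\|_F/\zeta_t\ge1/\lambda_t-1/\alpha\ge1/(2\lambda_t)$. So $F$ decreases by at least $\zeta_t/(8\lambda_t^2)\ge\theta'/8$.

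By (24), Cases 1–3 occur $O(p\log\kappa/\theta')$ times in all.

*Case 4: $\lambda_t<a/2$.* Since $\psi(z)\ge z/7$ for $z\ge2$, we have $D(\Theta^*,\Theta_t)\ge a/(7\lambda_t)$. By (25), $R_t^2$ decreases by at least $2\theta'a\lambda_t/7\ge\theta'a\alpha/7$. By (24), this case occurs at most $7p\kappa^2(a/\alpha)/\theta'$ times.

*Case 5: all other iterations.* The derivative of $x\mapsto\psi(1/x)$ is $(x-1)/x^2$, so $\psi(1/x)\ge\frac18\min\{1,(x-1)^2\}$. The eigenvalues $x_i$ of $W^*\Theta_t$ satisfy

$$\sum_i(x_i-1)^2=\big\|(W^*)^{1/2}(\Theta_t-\Theta^*)(W^*)^{1/2}\big\|_F^2\ge\frac{R_t^2}{b^2}.$$

Hence $D(\Theta^*,\Theta_t)\ge\frac18\min\{1,R_t^2/b^2\}$. Since $\zeta_t\ge\theta'a^2/4$, (25) gives

$$R_t^2-R_{t+1}^2\ge\frac{\theta'}{16\kappa^2}\min\{b^2,R_t^2\}.$$

This case occurs $O(\kappa^2(p+\log(1/\varepsilon))/\theta')$ times before $R_t\le\varepsilon b$.

Adding the counts proves the theorem, because $R_t$ is nonincreasing. ∎

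### A.5 Proof of Theorem 4

Take $r=1$ and $\beta=4$, with the notation of Section A.2. Here $X_t=\Theta_t$ and $\tau_t=\sum_{s<t}\zeta_s$. Since $y_t$ is an eigenvalue of $\Theta_t$, we have $\lambda_t\le y_t$. Put $\omega_t=1/(My_t)$, and let $t_0\le\infty$ be the first time at which $\omega_t>1$. By (9), $\tau_t\le1/11$ for $t\le t_0$, and $\tau_{t_0}\ge1/18$ if $t_0$ is finite.

The following statements are proved by induction for $t\le M^2/10$:

- $\Theta_t=I+x_1A_1-x_2A_2+E$, with $E\in\mathcal M$, $3\tau_t\le x_1\le4\tau_t$ and $\|E\|_\star\le\|\Theta_0-I\|_\star+2\tau_t$;
- $\omega_0\le\omega_t\le17$, and $\omega_t>1$ if $t\ge t_0$;
- $\tau_t\le1/11+t/M^2\le1/5$.

Assume them at time $t$. Then $x_2=1+x_1-y_t+O(q)$ is bounded, and (8) applies.

If $t<t_0$, Lemma 4 gives $\Theta_{t+1}=\Theta_t+\zeta_tG_t$. If $t\ge t_0$, then $x_1\ge1/6$, $x_2\ge1$ and $\zeta_t\le y_t^2\le1/M^2$. The signs are therefore preserved, and Lemma 3 gives the same identity. Together with (8), this proves the first and third statements at time $t+1$.

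Taking row sums in (8) gives

$$y_t-y_{t+1}=\zeta_t(v_t-\omega_t),\qquad v_t=15+y_t-x_1^2+O(q)\in[14,17].$$

Either hypothesis on the step implies $\zeta_t\le y_ty_{t+1}$. For the first this is immediate. For the second it follows from $y_{t+1}\ge y_t-17y_t^2/50\ge y_t/2$. Since

$$\omega_{t+1}-\omega_t=\frac{\zeta_t}{My_ty_{t+1}}\,(v_t-\omega_t),$$

the value $\omega_{t+1}$ lies between $\omega_t$ and $v_t$. This proves the second statement.

Hence $x_1\le0.8$ for all $t\le M^2/10$, and (10) holds for these $t$. Taking $p$ of order $m$ completes the proof. ∎
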